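# Multi-Task Regression: The Limits of Coupling Tasks in the Square Integrable Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Li, Hu and Jin relate tasks that have different kernels by penalizing their distance in the Square Integrable Space (SIS). From an inequality between regularization terms, they infer that this can work as well as the usual RKHS penalty when the tasks share a kernel. We determine how well it can work for the square loss, with common fixed inputs, Gaussian tasks and noise, and expected error measured at the inputs. We allow any task graph, and any kernel or convex regularizer for each task.

In every Gaussian model whose posterior mean is the graph-regularized RKHS method, the best SIS method is within a factor 9 of a single kernel regression on a weighted average of the labels. For the complete graph it gains at most a factor 2 over the better of individual training and pooling, and 2 is sharp. With $T$ tasks, its worst-case loss against the RKHS method over these models is exactly a factor $T$. When the eigenvalues decay like $j^{-b}$ with $b>1$, the worst-case asymptotic loss is of order $T^{1-1/b}$, even if an oracle selects among polynomially many SIS methods.

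*Key words:* multi-task learning, kernel methods, square integrable space, lower bounds, pooling, maximum principle

## 1. Introduction

We study what can be gained by asking related tasks to make similar predictions. Evgeniou et al. [8, 9] relate tasks $s$ and $t$ through the term $\|f_s-f_t\|_\kappa^2$, which needs one Reproducing Kernel Hilbert Space (RKHS) for all tasks. Wu et al. [18] replace it by $\int (f_s-f_t)^2\,d\mu$, so that each task may have its own kernel. Their Theorem 4.6 bounds the second term by a multiple of the first. They take this to indicate that nothing is lost when one kernel suits all tasks.

An artificial example shows that much can be lost. There are 100 tasks and $10^4$ inputs, and the noise has unit variance. The tasks share a rough signal and differ essentially by a linear trend. (In the notation of Section 3.2, $A=9I+10^9uu^\top$ for a unit vector $u$, and $B=10^{-5}A$.) Individual training has mean squared error at least $0.9$, and pooling has error at least $0.99$. The RKHS method pools the rough signal, fits each trend separately, and has error at most $0.0102$. By Theorem 4.3, every SIS method has error at least $0.47$, whatever its kernels, graph and parameters.

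The reason is that the task graph divides one unit of influence among the tasks. This division limits every component of the signal in the same way, and no choice of kernels can relax it.

We make three contributions, all for the square loss with fixed inputs: (1) a characterization of the best SIS risk, up to a factor 9, in every Gaussian graph model, and a sharp bound for the complete graph; (2) the worst-case gap to the RKHS method, exactly over all kernels and up to constants for polynomial eigenvalue decay; (3) lower bounds that allow data-dependent tuning or rescaling of the outputs.

Section 2 discusses earlier work, and Section 3 defines the methods and models. Section 4 states the main results. Section 5 treats tuning and rescaling, and Section 6 concludes. The proofs are in the appendices.

## 2. Related Work

One line of work compares models through their predictions. It includes co-regularization [14], the SIS method [18], and model-agnostic federated learning over networks [11]. Afonin and Karimireddy [1] identify limitations of particular distillation protocols for two kernel regressors. Our bounds concern the exact minimizer, and hold for all graphs and all convex task regularizers.

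A second line measures the benefit of the RKHS penalty. Solnon [15] compares its oracle risk with that of individual training under a fixed design. Chai [6] and Ashton and Sollich [2] study learning curves in the multi-task Gaussian process model [4]. Our formulas for the RKHS risk are standard calculations of this kind. What is new is the lower bound for SIS methods.

The closest statement is that of Chen et al. [7]. When heterogeneity is measured by a Euclidean radius, they show that the better of pooling and individual training is essentially minimax optimal. There the alternative is a property of the problem. Here it is a property of the method, and it holds in problems where another method is almost $T$ times better. Tian et al. [17] study the limits of regularization when some tasks are contaminated. No task is contaminated here.

Our proofs borrow three classical ideas: Kato's inequality [12], Gaussian integration by parts [16], and partial balayage from potential theory [10]. We prove the discrete forms of the first and the third that we need.

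## 3. Premise

### 3.1. Notations

There are $T\geqslant2$ tasks with the same distinct inputs $x_1,\dots,x_n$. We identify a function with its vector of values in $\mathbb R^n$. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Inequalities between vectors, minima and positive parts $w^+$ are entrywise. The unit vectors of $\mathbb R^T$ are $e_t$, and $\mathbf 1$ is their sum.

A task graph has symmetric weights $\omega_{st}\geqslant0$ with $\omega_{tt}=0$. Its degrees are $d_t=\sum_s\omega_{st}$ and its Laplacian is $\mathcal L=\operatorname{diag}(d_t)-(\omega_{st})$. An *SIS method* is an estimator

$$
\hat f=\arg\min_{f}\ \sum_{t}\|y_t-f_t\|^2+\sum_t\Omega_t(f_t)+\frac12\sum_{s,t}\omega_{st}\|f_s-f_t\|^2, \tag{1}
$$

where each $\Omega_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

It is a *kernel SIS method* if, for matrices $K_t\succeq0$, we have $\Omega_t(f)=f^\top K_t^{\dagger}f$ on the range of $K_t$ and $\Omega_t(f)=+\infty$ elsewhere. This is the practical solution of [18, Section 4.2] for the square loss, with $\omega_{st}=\gamma_2\delta(s,t)$ and $K_t$ the Gram matrix of $\kappa_t/(n\gamma_1)$. It is also their ideal solution when $\mu$ is uniform on the inputs. General $\Omega_t$ cover convex constraints and multiple kernel learning [3, 13] within each task, an extension proposed in [18].

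We will use the following maximum principle.

**Lemma 3.1.** *Let $M=\gamma I+\mathcal L$ with $\gamma>0$. If $z\in\mathbb R^T$ attains a positive maximum at $s$, then $(Mz)_s>0$. Hence, if every $s$ satisfies $z_s\leqslant0$ or $(Mz)_s\leqslant0$, then $z\leqslant0$.*

Indeed, $(Mz)_s\geqslant\gamma z_s$ at a maximum. It follows that $M^{-1}$ has nonnegative entries. In particular, each row of $G=(I+\mathcal L)^{-1}$ is a probability vector.

### 3.2. Task Models and Baselines

We observe $y_t=f_t^\circ+\varepsilon_t$. The noise vectors are independent $N(0,I)$ and independent of $f^\circ$. The risk on task $t$ is $R_t(\hat f)=E\|\hat f_t-f_t^\circ\|^2$, where the expectation is over signal and noise.

Let $R_t^{\rm SIS}$ be the infimum of this risk over all SIS methods. The graph and the regularizers may depend on the model and on $t$. Dependence on the labels is treated in Section 5.1.

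**Graph model.** Here $f^\circ\sim N(0,\Sigma\otimes K)$, where $K\neq0$ is the Gram matrix of a kernel $\kappa$. The task covariance satisfies $\Sigma^{-1}=\gamma I+\mathcal L_0$, with $\gamma>0$ and $\mathcal L_0$ the Laplacian of a graph $\omega^0$. The posterior mean minimizes

$$
\sum_t\|y_t-f_t\|^2+\gamma\sum_t\|f_t\|_\kappa^2+\frac12\sum_{s,t}\omega^0_{st}\|f_s-f_t\|_\kappa^2 .
$$

It is therefore the method of [8], and we denote its risk by $R_t^{\rm RKHS}$.

**Exchangeable model.** Here $f_t^\circ=g+h_t$, where $g\sim N(0,A)$ and $h_1,\dots,h_T\sim N(0,B)$ are independent. For $A=K$ and $B=\rho K$ with $\rho>0$, this is the graph model with $\Sigma=\mathbf 1\mathbf 1^\top+\rho I$. Its graph is complete, with equal weights.

**Baselines.** For a probability vector $\pi$, let

$$
R_t[\pi]=\inf_{0\preceq S\preceq I}E\Big\|S\sum_s\pi_sy_s-f_t^\circ\Big\|^2 .
$$

This is the infimal risk of one kernel ridge regression on the averaged labels. Individual training, pooling and *weighted pooling* have risks

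$$
R_t^{\rm ind}=R_t[e_t],\qquad R_t^{\rm pool}=R_t[\mathbf 1/T],\qquad R_t^{\rm wp}=\inf_\pi R_t[\pi].
$$

Put $\psi(x)=x/(1+x)$ and $\Psi(C)=\operatorname{tr}C(I+C)^{-1}$ for $C\succeq0$. The function $\Psi$ is monotone. It is also subadditive, because $(I+C+C')^{-1}\preceq(I+C)^{-1}$.

In a graph model, $R_t^{\rm ind}=\Psi(\Sigma_{tt}K)$. In the exchangeable model, the mean over tasks is independent of the deviations from it, and Gaussian conditioning gives

$$
\begin{aligned}
R^{\rm ind}&=\Psi(A+B),\\
R^{\rm pool}&=\tfrac1T\Psi(TA+B)+(1-\tfrac1T)\operatorname{tr}B,\\
R^{\rm Bayes}&=\tfrac1T\Psi(TA+B)+(1-\tfrac1T)\Psi(B).
\end{aligned} \tag{2}
$$

Here $R^{\rm Bayes}$ is the least risk of any estimator. It equals $R^{\rm RKHS}$ when $A=K$ and $B=\rho K$.

## 4. Our Results

### 4.1. Influence of One Task on Another

**Theorem 4.1.** *For every SIS method, all labels $y,y'$ and every task $t$,*

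$$
\|\hat f_t(y)-\hat f_t(y')\|\leqslant\sum_sG_{ts}\|y_s-y_s'\|,\qquad G=(I+\mathcal L)^{-1}.
$$

The right side does not involve the regularizers. If task $t$ must follow its own labels closely in one direction, then $G_{tt}$ is close to 1. The other tasks then have little influence on it in any direction. The proof is in Appendix A.

### 4.2. Reduction to Weighted Pooling

**Theorem 4.2.** *In every graph model and for every task $t$,*

$$
\tfrac19R_t^{\rm wp}\leqslant R_t^{\rm SIS}\leqslant R_t^{\rm wp}.
$$

*The upper bound also holds for the infimum over kernel SIS methods.*

Thus $T$ convex regularizers and an arbitrary graph can be replaced, at a constant cost, by one kernel and one weight vector.

This requires more than Theorem 4.1, which still allows weights that vary with the direction and weights that are negative. We remove the negative weights by balayage on the graph of the model. We then show that the weight vectors of the well-estimated directions overlap enough for one vector to serve them all. The proof is in Appendix A.

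### 4.3. Exchangeable Tasks

For exchangeable tasks, the two extreme weight vectors suffice.

**Theorem 4.3.** *In every exchangeable model,*

$$
\min\{R^{\rm ind},R^{\rm pool}\}\leqslant\frac{3+\sqrt5}{2}\,R_t^{\rm SIS}.
$$

*If $AB=BA$, then*

$$
\frac1{R_t^{\rm SIS}}\leqslant\frac1{R^{\rm ind}}+\frac1{R^{\rm pool}}, \tag{3}
$$

*so the constant improves to 2. Equality in (3) is approached by models with $B=\rho A$, for every prescribed limit of $R^{\rm pool}/R^{\rm ind}$ in $(0,\infty)$.*

### 4.4. Relation with the RKHS Approach

We can now quantify the comparison made in [18, Section 4.4].

**Theorem 4.4.** *Every graph model satisfies $R_t^{\rm SIS}\leqslant R_t^{\rm ind}\leqslant T R_t^{\rm RKHS}$. For each $T\geqslant2$, the supremum of $R_t^{\rm SIS}/R_t^{\rm RKHS}$ over all $n$ and all graph models is $T$. It is approached on the complete graph.*

The gap also occurs for standard kernels. Suppose that the eigenvalues of $K$ satisfy

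$$
c_1nj^{-b}\leqslant\lambda_j\leqslant c_2nj^{-b},\qquad 1\leqslant j\leqslant n, \tag{4}
$$

for constants $b>1$ and $c_1,c_2>0$. For example, the kernel $\min(x,x')$ on $x_i=i/n$ has $\lambda_j^{-1}=4n\sin^2\frac{(2j-1)\pi}{4n+2}$, so (4) holds with $b=2$.

**Theorem 4.5.** *Consider graph models satisfying (4), with $T$ and $\Sigma$ fixed and $n\to\infty$. Then*

$$
\frac{R_t^{\rm SIS}}{R_t^{\rm ind}}\to1
\qquad\text{and}\qquad
\limsup_n\frac{R_t^{\rm SIS}}{R_t^{\rm RKHS}}\leqslant C\,T^{1-1/b}.
$$

*For $\Sigma=\mathbf 1\mathbf 1^\top+T^{1-b}I$, the lower limit of the second ratio is at least $c\,T^{1-1/b}$. The constants $c,C>0$ depend only on $b,c_1,c_2$.*

In this regime, coupling in the SIS does not even improve the leading constant of individual training. Theorems 4.3–4.5 are proved in Appendix B.

## 5. Implementation Choices

We consider two ways in which an implementation might try to escape these bounds. The proofs are in Appendix C.

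### 5.1. Data-Dependent Tuning

Wu et al. compute task similarities from the labels, and select kernels and parameters by validation. We allow an oracle that sees both the labels and the true functions.

**Theorem 5.1.** *In the setting of Theorem 4.5, let $\hat f^{(1)},\dots,\hat f^{(N)}$ be a list of SIS methods for each $n$, with $\log N=o(n^{1/b})$. Then*

$$
E\min_{k\leqslant N}\|\hat f^{(k)}_t-f_t^\circ\|^2\geqslant(1-o(1))\,R_t^{\rm ind}.
$$

This covers every rule that picks each similarity, parameter and kernel from polynomially many fixed candidates.

### 5.2. Rescaling the Outputs

Multiplying $\hat f_t$ by a large number lifts the restriction in Theorem 4.1. Even so, one run of a kernel SIS method cannot serve all tasks.

**Theorem 5.2.** *In every exchangeable model, every kernel SIS method and all constants $c_1,\dots,c_T\in\mathbb R$ satisfy*

$$
\frac1T\sum_tE\|c_t\hat f_t-f_t^\circ\|^2\geqslant\frac1{1025}\min\{R^{\rm ind},R^{\rm pool}\}.
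$$

The average over tasks is necessary. If the other tasks are used only as filters, then multiple kernels and rescaling together close the gap for one task.

**Proposition 5.3.** *For every graph model and every task $t$, there are a kernel SIS method and a constant $c>0$ such that $c\hat f_t$ equals the RKHS estimator of task $t$.*

## 6. Conclusion

For the square loss with fixed inputs in Gaussian graph models, the best SIS method is equivalent to weighted pooling up to a factor 9. It can lose a factor arbitrarily close to $T$ against the RKHS method. The inequality in Theorem 4.6 of [18] therefore cannot be strengthened to a comparison of risks that is uniform in $T$.

Our results do not dispute the use of different kernels for tasks of different regularity. Three extensions remain open: (1) the best constant in Theorem 4.2; (2) prediction at new random inputs; (3) the classification error of the SVM implementation in [18], which uses the hinge loss and uncoupled intercepts.

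## Appendix A.

### Proof of Theorem 4.1

The objective (1) is strongly convex. Its minimizer satisfies

$$
(1+d_t)\hat f_t+\tfrac12g_t=y_t+\sum_s\omega_{ts}\hat f_s,\qquad g_t\in\partial\Omega_t(\hat f_t).
$$

Let $u_t=\hat f_t(y)-\hat f_t(y')$. Subtract the equations for $y$ and $y'$, and take the inner product with $u_t$. Since $\partial\Omega_t$ is monotone, the Cauchy–Schwarz inequality gives

$$
(1+d_t)\|u_t\|\leqslant\|y_t-y_t'\|+\sum_s\omega_{ts}\|u_s\|.
$$

This holds trivially when $u_t=0$. Thus $(I+\mathcal L)(\|u_t\|)_t\leqslant(\|y_t-y_t'\|)_t$. Multiplying by the entrywise nonnegative matrix $G$ proves the theorem. □

### Proof of Theorem 4.2

We need two lemmas. The first reduces the problem to linear estimators.

**Lemma A.1.** *In either model, suppose that $F:(\mathbb R^n)^T\to\mathbb R^n$ satisfies $\|F(y)-F(y')\|\leqslant\sum_sp_s\|y_s-y'_s\|$. Then there are matrices $W_s$ with $\|W_s\|_{\rm op}\leqslant p_s$ and*

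$$
E\|F(y)-f_t^\circ\|^2\geqslant E\Big\|\sum_sW_sy_s-f_t^\circ\Big\|^2 .
$$

*Proof.* Let $W_s=E[\partial F/\partial y_s]$. The derivative exists almost everywhere and has norm at most $p_s$. For a Lipschitz function of a centered nondegenerate Gaussian vector, integration by parts gives $E[F(y)y^\top]=E[\nabla F]\operatorname{Cov}(y)$. Hence $r(y)=F(y)-\sum_sW_sy_s$ is orthogonal to every linear function of $y$.

Since $E[f_t^\circ\mid y]$ is linear in $y$, the vector $r(y)$ is orthogonal to $\sum_sW_sy_s-f_t^\circ$. The two sides of the claimed inequality therefore differ by $E\|r(y)\|^2$. □

Now fix a graph model and a task $t$. Let $\phi_j$ be an orthonormal eigenbasis of $K$, with eigenvalues $\lambda_j$. The signal and noise coordinates in this basis are independent across $j$. Estimating $\langle f_t^\circ,\phi_j\rangle$ by $\sum_sw_s\langle y_s,\phi_j\rangle$ has risk

$$
r_j(w)=\lambda_j(w-e_t)^\top\Sigma(w-e_t)+\|w\|^2 .
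$$

Off-diagonal entries of the $W_s$ in this basis add independent centered terms to the error. So Theorem 4.1 and Lemma A.1 give, for every SIS method, vectors $w_j\in\mathbb R^T$ with

$$
R_t(\hat f)\geqslant\sum_jr_j(w_j),\qquad -p\leqslant w_j\leqslant p, \tag{5}
$$

where $p=Ge_t$ is a probability vector.

Put $M=\Sigma^{-1}$, $v=\Sigma_{tt}$, $\beta=\Sigma e_t/v$ and $\Xi=\Sigma-v\beta\beta^\top\succeq0$. Then $\beta_t=1$, $\Xi e_t=0$, and

$$
r_j(w)=\lambda_j\big[v(1-\beta^\top w)^2+w^\top\Xi w\big]+\|w\|^2. \tag{6}
$$

For $s\neq t$ and any $\nu\in\mathbb R^T$ we have $(M\beta)_s=0$ and $(M\Xi\nu)_s=\nu_s$. Apply Lemma 3.1 to $-\beta$, to $\beta-\mathbf 1$, and to $-\Xi\nu$ with $\nu\geqslant0$. This shows that $0\leqslant\beta\leqslant\mathbf 1$ and that $\Xi$ has nonnegative entries.

**Lemma A.2.** *If $\beta^\top w>0$, there is a vector $\nu$ with*

$$
0\leqslant\nu\leqslant w^+,\qquad\beta^\top\nu=\beta^\top w,\qquad\nu^\top\Xi\nu\leqslant w^\top\Xi w .
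$$

*Proof.* The first two conditions define a compact polytope, which is nonempty because it contains a multiple of $w^+$. Let $\nu$ minimize $\nu^\top\Xi\nu$ on it. By the optimality conditions, there is $c\in\mathbb R$ such that $z=\Xi\nu-c\beta$ satisfies

$$
z_s\leqslant0\ \text{ if }\nu_s>0,\qquad z_s\geqslant0\ \text{ if }\nu_s<w_s^+ .
$$

From $\nu^\top z\leqslant0$ we obtain $c\,\beta^\top\nu\geqslant\nu^\top\Xi\nu\geqslant0$. Hence $z_t=-c\leqslant0$. If $s\neq t$ and $\nu_s=0$, then $(Mz)_s=0$. Lemma 3.1 now gives $z\leqslant0$.

Each product $(w_s-\nu_s)z_s$ is nonnegative. If $w_s>\nu_s$ then $z_s=0$, and otherwise both factors are nonpositive. Since $(w-\nu)^\top\beta=0$, we get $(w-\nu)^\top\Xi\nu\geqslant0$. Expanding $w^\top\Xi w$ around $\nu$ completes the proof. □

*Lower bound.* Take the vectors in (5), and let $J=\{j:\beta^\top w_j\geqslant2/3\}$. For $j\notin J$, formula (6) gives $r_j(0)=\lambda_jv\leqslant9r_j(w_j)$. If $J$ is empty, the choice $S=0$ proves the bound.

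Otherwise, let $k$ minimize $w_j^\top\Xi w_j$ over $J$, and let $l$ minimize $\|w_j\|$ over $J$. Apply Lemma A.2 to $w_k$ to obtain $\nu$, and set $\xi=\min(\nu,w_l^+)$. Both $\nu$ and $w_l^+$ are at most $p$, so $\xi\geqslant\nu+w_l^+-p$. Therefore

$$
\mathbf 1^\top\xi\geqslant\beta^\top\xi\geqslant\tfrac23+\tfrac23-1=\tfrac13 .
$$

The probability vector $\pi=\xi/\mathbf 1^\top\xi$ thus satisfies $\pi\leqslant3\xi\leqslant3p$. For every $j\in J$,

$$
\begin{aligned}
0\leqslant1-\beta^\top\pi&=(\mathbf 1-\beta)^\top\pi\leqslant3(1-\beta^\top p)\leqslant3(1-\beta^\top w_j),\\
\pi^\top\Xi\pi&\leqslant9\,\nu^\top\Xi\nu\leqslant9\,w_j^\top\Xi w_j,\\
\|\pi\|^2&\leqslant9\|w_l\|^2\leqslant9\|w_j\|^2 .
\end{aligned}
$$

Hence $r_j(\pi)\leqslant9r_j(w_j)$ on $J$. Taking $S$ to be the projection onto $\operatorname{span}\{\phi_j:j\in J\}$ gives $R_t[\pi]\leqslant9R_t(\hat f)$.

*Upper bound.* Fix $\pi$ and $S$. Replacing $S$ by its diagonal part in the basis $\phi_j$ does not increase the risk. The risk then equals $\sum_jr_j(\sigma_j\pi)$, with $\sigma_j\in[0,1]$.

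Exchange $\pi_t$ with the largest entry of $\pi$. This preserves $\|\pi\|$, does not decrease $\beta^\top\pi\leqslant1$, and does not increase $\pi^\top\Xi\pi$. By (6) and continuity, we may therefore assume that $\pi_s<\pi_t$ for $s\neq t$ and that $0\prec S\prec I$.

Take the star centered at $t$, with $\omega_{ts}=\pi_s/(\pi_t-\pi_s)$. Let $\Omega_s=0$ for $s\neq t$, and let $\Omega_t(f)=\pi_t^{-1}f^\top(S^{-1}-I)f$. Minimizing (1) over the leaves gives the objective

$$
\pi_t^{-1}\Big[\sum_s\pi_s\|y_s-f_t\|^2+f_t^\top(S^{-1}-I)f_t\Big].
$$

Its minimizer is $S\sum_s\pi_sy_s$. This estimator is also the limit, as $\epsilon\to0$, of the kernel SIS methods with $\Omega_s(f)=\epsilon\|f\|^2$ for $s\neq t$. □

## Appendix B.

We repeatedly use the identity

$$
\min_u\big\{\lambda(a-u)^2+u^2/m\big\}=a^2\psi(m\lambda)/m,\qquad\lambda\geqslant0,\ m>0. \tag{7}
$$

### Proof of Theorem 4.3

Fix an SIS method, and write $R=R_t(\hat f)$ and $a=G_{tt}$. With the matrices of Lemma A.1, put $U=W_t$ and $V=\sum_{s\neq t}W_s$. Then $\|U\|_{\rm op}\leqslant a$ and $\|V\|_{\rm op}\leqslant1-a$.

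Expand the risk of the linear estimator and discard the contributions of $h_s$ for $s\neq t$. Since $\sum_{s\ne t}\|W_s\|_F^2\geqslant\|V\|_F^2/T$, we obtain

$$
R\geqslant\|(I-U-V)A^{1/2}\|_F^2+\|(I-U)B^{1/2}\|_F^2+\|U\|_F^2+\tfrac1T\|V\|_F^2 . \tag{8}
$$

By (2) and subadditivity,

$$
R^{\rm pool}\leqslant\operatorname{tr}B+\tfrac1T\Psi(TA). \tag{9}
$$

Work in an eigenbasis of $A$, with eigenvalues $\alpha_j$. The diagonal entries of $U$ and $V$ satisfy $u_j\leqslant a$ and $v_j\leqslant1-a$. Hence the first term of (8) is at least

$$
\sum_j\alpha_j(1-u_j-v_j)^2\geqslant\sum_j\alpha_j\big[(a-u_j)^2+(1-a-v_j)^2\big].
$$

*Commuting case.* Choose the basis to diagonalize $B$ as well, with eigenvalues $\mu_j$. The second term of (8) is at least $\sum_j\mu_j[(1-a)^2+(a-u_j)^2]$. Minimizing over $u_j$ and $v_j$ by (7), and then using (9), gives

$$
R\geqslant a^2R^{\rm ind}+(1-a)^2R^{\rm pool}.
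$$

Minimizing over $a$ proves (3).

*General case.* The second term of (8) is at least $(1-a)^2\operatorname{tr}B$. The same calculation gives

$$
R\geqslant a^2\Psi(A)+(1-a)^2R^{\rm pool}.
$$

The second and third terms of (8) alone give $R\geqslant\Psi(B)$, by (7) in an eigenbasis of $B$. Adding $a^2$ times this inequality and using subadditivity yields

$$
(1+a^2)R\geqslant a^2R^{\rm ind}+(1-a)^2R^{\rm pool}.
$$

For $\varphi=(1+\sqrt5)/2$ we have

$$
\varphi^2\big[a^2+(1-a)^2\big]-(1+a^2)=\varphi(\varphi a-1)^2\geqslant0 .
$$

This proves the bound with constant $\varphi^2=(3+\sqrt5)/2$.

*Sharpness.* Let $n=1$, $A=T$ and $B=\mu>0$, and let $T\to\infty$. Then $R^{\rm ind}\to1$ and $R^{\rm pool}\to\mu$. Take $S=1$ and $\pi_t=a=\mu/(1+\mu)$, with the other weights equal. The risk tends to $a^2+(1-a)^2\mu=\mu/(1+\mu)$. By Theorem 4.2 and (3), $1/R_t^{\rm SIS}\to1+1/\mu$. □

### Proof of Theorem 4.4

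Theorem 4.2 gives $R_t^{\rm SIS}\leqslant R_t^{\rm ind}$. Since $\|\beta\|^2\leqslant T$, we have $\|w\|^2\geqslant(\beta^\top w)^2/T$. By (6) and (7),

$$
R_t^{\rm RKHS}=\sum_j\min_wr_j(w)\geqslant\tfrac1T\Psi(TvK)\geqslant\tfrac1TR_t^{\rm ind}. \tag{10}
$$

For the matching example, let $K$ have one eigenvalue $n^4$ and $n-1$ eigenvalues $n$. Any positive semidefinite matrix is the Gram matrix of a continuous kernel, by polynomial interpolation. Take $A=K$ and $B=n^{-2}K$. Then $\Psi(B)\leqslant2$, and (2) gives

$$
R^{\rm ind}\geqslant n-1,\qquad R^{\rm pool}\geqslant n^2/2,\qquad R^{\rm RKHS}\leqslant n/T+2 .
$$

By (3), $R_t^{\rm SIS}\geqslant(1-o(1))n$. The ratio therefore tends to $T$. □

### Proof of Theorem 4.5

Apply Theorem 5.1, which is proved independently in Appendix C, with $N=1$ and a nearly optimal method for each $n$. Together with $R_t^{\rm SIS}\leqslant R_t^{\rm ind}$, it gives $R_t^{\rm SIS}/R_t^{\rm ind}\to1$.

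For fixed $\tau>0$ and large $n$, split the sum defining $\Psi(\tau K)$ at $j=(\tau n)^{1/b}$. By (4),

$$
\Psi(\tau K)\asymp(\tau n)^{1/b}, \tag{11}
$$

with constants depending only on $b,c_1,c_2$. The first inequality in (10) now gives $R_t^{\rm ind}/R_t^{\rm RKHS}\leqslant CT^{1-1/b}$.

For $A=K$ and $B=T^{1-b}K$, formulas (2) and (11) give $R^{\rm ind}\asymp n^{1/b}$ and $R^{\rm RKHS}\asymp T^{1/b-1}n^{1/b}$. This proves the lower bound. □

## Appendix C.

### Proof of Theorem 5.1

We use two standard facts about an $L$-Lipschitz function $\ell$ of a standard Gaussian vector [5, Chapters 3 and 5]. Its variance is at most $L^2$, and $Ee^{\theta(\ell-E\ell)}\leqslant e^{\theta^2L^2/2}$ for all real $\theta$. For $N$ nonnegative functions of this kind, they imply

$$
E\min_k\ell_k\geqslant\min_k(E\ell_k^2)^{1/2}-L\big(1+\sqrt{2\log N}\big). \tag{12}
$$

Keep the notation of Appendix A. Fix $\Lambda>1$, let $J=\{j:\lambda_j\leqslant\Lambda\}$, and let $\Pi$ be the projection onto $\operatorname{span}\{\phi_j:j\in J\}$. Condition on all signal and noise coordinates outside $J$, and set

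$$
\ell_k=\|\Pi(\hat f_t^{(k)}-f_t^\circ)\| .
$$

The coordinates in $J$ are a linear image of a standard Gaussian vector. By Theorem 4.1, $\ell_k$ is Lipschitz in that vector with constant $L=1+2\sqrt{\Lambda\|\Sigma\|_{\rm op}}$. This constant does not depend on $n$, on $k$, or on the conditioning.

The map $(\Pi y_s)_s\mapsto\Pi\hat f_t^{(k)}$ also obeys the bound of Theorem 4.1. So (5) holds for the conditional second moment of $\ell_k$, with the sum restricted to $J$.

Let $a=G_{tt}$ for the $k$-th method. Since $0\leqslant\beta\leqslant\mathbf 1$, we have $1-\beta^\top w_j\geqslant a-w_{jt}\geqslant0$. By (6) and (7),

$$
r_j(w_j)\geqslant a^2\psi(v\lambda_j).
$$

The Cauchy–Schwarz inequality gives $z^\top\Sigma z\geqslant z_t^2/M_{tt}$ for every $z$. Hence also

$$
r_j(w_j)\geqslant(1-a)^2\lambda_j/M_{tt}.
$$

Put $q_1=\sum_{j\in J}\psi(v\lambda_j)$ and $q_2=\sum_{j\in J}\lambda_j/M_{tt}$. Conditionally, for every $k$,

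$$
(E\ell_k^2)^{1/2}\geqslant\max\{a\sqrt{q_1},(1-a)\sqrt{q_2}\}\geqslant\big(q_1^{-1/2}+q_2^{-1/2}\big)^{-1}.
$$

Apply (12), remove the conditioning, and use Jensen's inequality:

$$
\Big(E\min_k\|\hat f_t^{(k)}-f_t^\circ\|^2\Big)^{1/2}\geqslant\big(q_1^{-1/2}+q_2^{-1/2}\big)^{-1}-o\big(n^{1/(2b)}\big).
$$

By (4), $J$ contains every index $j\geqslant(c_2n/\Lambda)^{1/b}$. So for large $n$,

$$
q_1\geqslant R_t^{\rm ind}-(c_2n/\Lambda)^{1/b},\qquad q_2\geqslant c'\Lambda^{1-1/b}n^{1/b},
$$

where $c'>0$ does not depend on $\Lambda$ or $n$. Also $R_t^{\rm ind}\asymp n^{1/b}$ by (11). Letting $n\to\infty$ and then $\Lambda\to\infty$ proves the theorem. □

### Proof of Theorem 5.2

Let $\mathcal K=\operatorname{diag}(K_t)$. The estimator is $\hat f=Wy$, where

$$
W=\mathcal K\big(I+(I+\mathcal L\otimes I)\mathcal K\big)^{-1}.
$$

This is continuous in $\mathcal K\succeq0$, so we may assume that $D_t=K_t^{-1}$ exists. Then

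$$
0\prec W=\big(I+\operatorname{diag}(D_t)+\mathcal L\otimes I\big)^{-1}\preceq G\otimes I .
$$

Let $W_{ts}$ be the blocks of $W$, and let $H_t=\sum_sW_{ts}$. The risk of $c_t\hat f_t$ is

$$
\tilde R_t=\|(I-c_tH_t)A^{1/2}\|_F^2+\sum_s\|(\mathbb 1_{s=t}I-c_tW_{ts})B^{1/2}\|_F^2+c_t^2\sum_s\|W_{ts}\|_F^2. \tag{13}
$$

Put $\alpha=\Psi(A)$ and $m=\min\{\alpha,\operatorname{tr}B\}$. By (2), $R^{\rm Bayes}$ is at least $\Psi(B)$ and at least $\frac1T\Psi(TA+B)$. Hence

$$
\min\{R^{\rm ind},R^{\rm pool}\}\leqslant m+R^{\rm Bayes}.
$$

Since $\tilde R_t\geqslant R^{\rm Bayes}$, it suffices to prove $\frac1T\sum_t\tilde R_t\geqslant m/1024$ when $m>0$.

Call $t$ *good* if $\tilde R_t\leqslant m/64$. If the desired bound fails, at most $T/16$ tasks are not good. We derive a contradiction in three steps.

*Step 1: most tasks have small degree.* Let $Z_{ts}=\operatorname{tr}(W_{ts}B)/\operatorname{tr}B$. The matrix $Z$ is symmetric, and $0\preceq Z\preceq G$. For good $t$, the second term of (13) and the Cauchy–Schwarz inequality give

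$$
\sum_s(\mathbb 1_{s=t}-c_tZ_{ts})^2\leqslant\tfrac1{64}.
$$

In particular, $c_t>0$. Let $C$ be diagonal, with entry $c_t$ for good $t$ and entry 1 otherwise.

Since $c_sc_t\leqslant(c_s^2+c_t^2)/2$, the good principal block of $I-C^{1/2}ZC^{1/2}$ has squared Frobenius norm at most $T/64$. So the good block of $C^{1/2}ZC^{1/2}$ has at most $T/16$ eigenvalues below $1/2$. By interlacing and $Z\preceq G$, the matrix $C^{1/2}GC^{1/2}$ has at most $T/8$ eigenvalues below $1/2$. Its inverse $C^{-1/2}(I+\mathcal L)C^{-1/2}$ thus has at most $T/8$ eigenvalues above 2.

Let $\mathcal F$ be the set of good tasks with $d_t>4c_t$. The matrix $(\mathcal L_{st}/\sqrt{d_sd_t})_{s,t\in\mathcal F}$ has unit diagonal and eigenvalues in $[0,2]$. At least a third of these eigenvalues are therefore at least $1/2$. This gives a subspace of dimension at least $|\mathcal F|/3$, supported on $\mathcal F$, whose nonzero vectors satisfy

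$$
z^\top\mathcal Lz\geqslant\tfrac12\sum_td_tz_t^2>2z^\top Cz .
$$

Hence $|\mathcal F|\leqslant3T/8$. The set $\mathcal S$ of good tasks with $d_t\leqslant4c_t$ has at least $9T/16$ elements.

*Step 2: some task in $\mathcal S$ receives little of the common signal.* Let $P=(A(I+A)^{-1})^{1/2}$. Then $\|P\|_F^2=\alpha$, $\|P\|_{\rm op}\leqslant1$ and $P^2\preceq A$. The matrices $X_t=H_tP$ satisfy

$$
\big((1+d_t)I+D_t\big)X_t=P+\sum_s\omega_{ts}X_s . \tag{14}
$$

Put $z_t=\|X_t\|_F/\sqrt\alpha$. Pairing (14) with $X_t$, as in the proof of Theorem 4.1, gives $(\mathcal Lz)_t\leqslant1$.

For good $t$, the first term of (13) gives

$$
\|P-c_tX_t\|_F\leqslant\sqrt\alpha/8 . \tag{15}
$$

Thus $c_tz_t\leqslant9/8$, and $d_tz_t\leqslant9/2$ on $\mathcal S$. Since $\sum_t(\mathcal Lz)_t=0$,

$$
\sum_{t\in\mathcal S}\sum_s\omega_{ts}z_s=\sum_{t\in\mathcal S}d_tz_t+\sum_{t\notin\mathcal S}(\mathcal Lz)_t\leqslant\tfrac92|\mathcal S|+(T-|\mathcal S|)\leqslant\tfrac{11}2|\mathcal S| .
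$$

So for some $t\in\mathcal S$, the right side of (14), which we call $Y$, satisfies $\|Y\|_F\leqslant\frac{13}2\sqrt\alpha$.

*Step 3: this task cannot be good.* Let $Q=((1+d_t)I+D_t)^{-1}$, so that $X_t=QY$. The Schur complement formula gives $0\preceq Q\preceq W_{tt}$. By the third term of (13), $c_t\|Q\|_F\leqslant\sqrt\alpha/8$. Together with (15), this yields

$$
\tfrac78\alpha\leqslant\langle P,c_tX_t\rangle_F=c_t\langle QP,Y\rangle_F\leqslant\tfrac18\sqrt\alpha\cdot\tfrac{13}2\sqrt\alpha=\tfrac{13}{16}\alpha ,
$$

which is a contradiction. □

### Proof of Proposition 5.3

If $\lambda_j>0$, the RKHS estimator uses the weights $w_j=\lambda_j(\lambda_jI+M)^{-1}e_t$ in direction $\phi_j$. By Lemma 3.1, $0\leqslant w_{js}<w_{jt}$ for $s\neq t$. Put $\tau_{sj}=w_{js}/w_{jt}$.

Take the star centered at $t$ with a common weight $\omega$, so large that $\omega/(1+\omega)$ exceeds every $\tau_{sj}$ with $s\neq t$. Use the regularizers $\Omega_s(f)=\sum_jD_{sj}\langle f,\phi_j\rangle^2$, where

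$$
D_{sj}=\frac{\omega}{\tau_{sj}}-1-\omega\quad(s\neq t),\qquad D_{tj}=\frac{c}{w_{jt}}-1-\omega\sum_{s\neq t}(1-\tau_{sj}).
$$

An infinite coefficient means a zero eigenvalue of $K_s$. If $\lambda_j=0$, set all coefficients for that $j$ to $\infty$. For large $c$, all coefficients lie in $(0,\infty]$, so this is a kernel SIS method.

In a direction with $\lambda_j>0$, the optimality condition at a leaf is $\omega\hat f_{sj}=\tau_{sj}(y_{sj}+\omega\hat f_{tj})$. Substituting this into the condition at the center gives

$$
\frac{c}{w_{jt}}\hat f_{tj}=y_{tj}+\sum_{s\neq t}\tau_{sj}y_{sj}.
$$

Thus $c\hat f_{tj}=\sum_sw_{js}y_{sj}$. In directions with $\lambda_j=0$, both estimators vanish. □
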